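\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\z}{\mathbf z}
\newcommand{\ent}{\operatorname{ent}}

\title{How Much of a Mechanism Can Terminal Rewards Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two mechanisms can earn identical training rewards and still disagree on held-out prompts. In the $q$-state sequential family of Yang and Li, this ambiguity is two bits of a $\Theta(q^2)$-bit transition table, and at logarithmic horizon a single source record removes it. We show that the ambiguity can be almost the entire table. We keep their mechanisms, verifier and test prompts, and restrict training to an explicit subset of their prompts. On this subset, any $t$ tokens of a source record have exactly the law they have under uniform prompts. For every fixed $t$ and $\varepsilon$, at a horizon $H\le q^\varepsilon$, all training rewards together reveal only a $q^{-\Omega(1)}$ fraction of the table. A learner with unlimited reward queries and computation then needs $\Theta(q^2\log q)$ source transitions to gain a constant advantage over a coin flip. This is the same order as learning the whole table from source. At horizon $(\log q)^c$ it still needs $q^{2-2/c-o(1)}$. Conversely, on every training set with this uniformity, $O(q^2\log H)$ source transitions suffice, and hiding a constant fraction of the table requires $H=\Omega(t\log q)$. The examples embed Reed--Muller and lifted codes into walks. The link to coding is forced: the hidden tables always form a locally correctable code.
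\end{abstract}

\section{Introduction}
Pretraining can help reward learning by making successful outputs easier to find \citep{MHE26}. It can also supply information that no number of training rewards contains. \citet{YL26} isolate the second effect. Their learner composes operations from an unknown transition table and is rewarded for the final state. A parity of the prompt separates training from testing. They prove that training rewards determine the table up to two bits, one of which reverses every test answer. \emph{Source records}, which display intermediate states, recover the missing bits.

The missing information in that example is very small. The same paper shows that, once the horizon is logarithmic, one record and $O(q^2)$ rewards solve a task with $q$ states. Learning the table from source instead takes $O(q^2\log q)$ transitions. This suggests a general principle: if training prompts exercise every transition, in every small combination, then rewards can replace nearly all source data. We show that the principle fails as strongly as it can, in the same family and on the same test prompts.

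\paragraph{Almost everything can be hidden.}
Hiding is easy if training prompts avoid some transitions or repeat each one twice. We exclude such examples by requiring that any $t$ tokens of a record, including its intermediate states, be distributed exactly as under uniformly random prompts. Under this requirement we construct a training set whose rewards reveal a polynomially small fraction of the table (Theorem~\ref{thm:main}). Unlimited rewards then save at most a constant factor in source data.

\paragraph{The horizon controls how much.}
The construction also works at short horizons (Theorem~\ref{thm:short}). In the other direction, a polynomial horizon is necessary for the full $q^2\log q$ requirement. The ratio $H/t$ bounds the hidden information for every training set (Theorem~\ref{thm:limits}). Table~\ref{tab:summary} collects the bounds.

\medskip\noindent{\bf Contributions.}
\begin{itemize}
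\item An explicit, locally uniform training set on which terminal rewards hide a $1-o(1)$ fraction of the mechanism, with a source lower bound that is tight up to a constant.
\item A nearly quadratic source lower bound at polylogarithmic horizon, and a superpolylogarithmic one at the logarithmic horizon of \citet{YL26}.
\item Upper bounds for all locally uniform training sets, and a reduction showing that each of them defines a locally correctable code.
\end{itemize}

\begin{table}[t]\centering\small
\caption{What remains for source data when reward queries are unlimited. The table has $m^2$ bits, with $m=q/2$. The noise level is fixed, as is $t$ in the three constructions.}\label{tab:summary}
\begin{tabular}{@{}llll@{}}\toprule
Training set & Horizon $H$ & Hidden bits & Source transitions\\\midrule
\citet{YL26} & $\Omega(\log m)$ & $2$ & at most $H$ (one record)\\\midrule
Theorem~\ref{thm:short} & $\Theta(\log m)$ & $m^{\Omega(1/\log\log m)}$ & $m^{\Omega(1/\log\log m)}$\\
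Theorem~\ref{thm:short} & $\Theta(\log^c m)$ & $\ge m^{2-2/c-o(1)}$ & $\ge m^{2-2/c-o(1)}$\\
Theorem~\ref{thm:main} & $\le m^\varepsilon$ & $\ge m^2-m^{2-\Omega(1)}$ & $\Theta(m^2\log m)$\\\midrule
Any $t$-uniform set & $\le m^{1/4}$ & $\le4m^{2-(t-2)/(4H)}$ & $O(m^2\log H)$\\\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Earlier work bears on two questions: what outcome feedback identifies, and how many functions can satisfy a well-spread family of short parity checks.

\subsection{Information in outcome feedback}
\paragraph{Source and reward observations.}
The closest work is \citet{YL26}, whose model we use. Their Theorem~4.1 gives the two-bit ambiguity, Theorem~C.2 the one-record learner, and Appendix~D the table-first learner. Their quadratic lower bound applies to the \emph{sum} of source transitions and reward queries. Ours applies to source transitions alone. We borrow their sign-rounding argument for transfer matrices (Lemma~\ref{lem:anti}) and their search over bindings (Lemma~\ref{lem:learner}).

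\paragraph{Outcome and process supervision.}
\citet{JRX25} show that state--action coverage makes outcome supervision as informative as process supervision, up to horizon factors, for additive real rewards and Markov data. \citet{RX26} prove an exponential sample lower bound for all-success outcomes, where informative trajectories are rare. Other obstacles to learning from final answers are computational \citep{Joshi25,GFNL25}. Our obstacle persists when the learner knows the answer to every training prompt and has unbounded computation.

\subsection{Codes with local parity checks}
\paragraph{Constructions.}
The values of a random low-degree polynomial have limited independence \citep{Joffe74}. \citet[Theorem~1.3]{GKS13} bound the redundancy of lifted parity-check codes by a sublinear power of the length. Lemma~\ref{lem:rank} is their digit-counting method, applied to curves. \citet{LN19} lift along curves to resist collusion in private information retrieval, and \citet{BIW10} relate such privacy to self-correction and designs. Representing a successor by multiplication with a primitive element is a familiar device \citep{SU05,BS08}. Our contribution is to realize these checks as open walks that are valid, locally uniform training prompts, and to derive tight learning bounds from them.

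\paragraph{Limits.}
Lemma~\ref{lem:dimension} combines the subsampling argument of \citet{KT00} with a second-moment estimate that gains a factor of order $t$. Locally correctable codes of constant rate are known with subpolynomially many queries \citep{KMRS17}. To our knowledge, none is known with polylogarithmically many.

\section{Framework and Preliminaries}\label{sec:setup}
\paragraph{Worlds, prompts and rewards.}
Let $Z=\F_2^{2r+1}$, $m=|Z|$ and $q=2m$. States $(s,z)$ and controls $(b,u)$ both range over $\F_2\times Z$. The $Z$-coordinates are called public and $s$ is the private bit. A table $\theta:Z\times Z\to\F_2$ defines
\[
 \phi_{(b,u)}(s,z)=\bigl(s+b+\theta(u,z),\ z+u\bigr).
\]
We say that this step \emph{reads} the entry $(u,z)$. A world is a table together with a hidden first control $\eta=(b_\eta,u_\eta)$, the binding. A prompt $(S_0,U_2,\ldots,U_H)$ consists of a state and $H-1$ controls. Its target is $\phi_{U_H}\circ\cdots\circ\phi_{U_2}\circ\phi_\eta(S_0)$.

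A candidate lists a first control, $H$ states and an end marker. It earns reward one if it is well formed, its public coordinates follow its first control and then the prompt, and its last state is the target. Otherwise it earns zero.

\paragraph{Training and test prompts.}
For $u=(x,y,\sigma)\in\F_2^r\times\F_2^r\times\F_2$, put $\ell(u)=\sigma+x\cdot y$. A public suffix $(u_2,\ldots,u_H)$ is even or odd according to $\sum_j\ell(u_j)$. Exactly half of the suffixes are odd, and the test prompt is uniform among prompts with odd suffix.

A \emph{training set} $T$ is a nonempty set of even suffixes. A training prompt has a uniform suffix from $T$, with $S_0$ and the bits $b_j$ independent and uniform. \citet{YL26} take $T$ to contain every even suffix. The choice of $T$ is the only part of their model that we vary.

\paragraph{Source records.}
A record consists of a training prompt, an independent uniform control $U_1$, states $S_1,\ldots,S_H$ and an end marker. Independently at each step, $S_j=\phi_{U_j}(S_{j-1})$ with probability $a\in(0,1]$. Otherwise $S_j$ is reset to a uniform state. Thus $n$ independent records contain $nH$ source transitions and $n(2H+2)$ tokens.

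\begin{definition}[Local uniformity]
A training set is \emph{$t$-uniform} if, for every $\theta$ and every $a\in(0,1]$, the tokens at any $t$ positions of a record have the same joint law as when the suffix is uniform on $Z^{H-1}$.
\end{definition}

For fixed $t$, the set of all even suffixes satisfies this condition up to an error that decays exponentially in $H$ \citep[Appendix~F]{YL26}. Our training sets satisfy it exactly.

\paragraph{Learners.}
A learner knows $T$ and receives $n$ records. It may submit any number of candidates, adaptively, on training prompts of its choice. It then outputs a candidate for a fresh test prompt. Let $J(T,n)$ be the largest probability of test reward that a randomized learner can guarantee in every world. Once the public path is known, guessing the private bit gives $1/2$.

\paragraph{Hidden tables.}
For a table $f$ and a walk $\z=(z_1,\ldots,z_H)\in Z^H$, write
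\[
 f[\z]=\sum_{j=1}^{H-1}f(z_j+z_{j+1},\,z_j).
\]
Suppose the true execution of a prompt has public coordinates $z_0,\ldots,z_H$. Replacing $\theta$ by $\theta+f$ changes the private bit of its target by
\begin{equation}\label{eq:change}
 f(u_\eta,z_0)+f[\z].
\end{equation}
Call $\z$ a \emph{training walk} if its sequence of differences lies in $T$. The \emph{hidden space} is
\[
 \K(T)=\{f:\ f[\z]=0\text{ for every training walk }\z\}.
\]
If $f\in\K(T)$ and $f(u_\eta,\cdot)=0$, then adding $f$ changes no training reward. For any fixed binding, the space of all reward-preserving changes has the same intersection with $\{f(u_\eta,\cdot)=0\}$ as $\K(T)$. Its dimension is therefore within $m$ of $\dim\K(T)$.

\section{Hidden information and its source cost}
\subsection{What locally uniform rewards can leave open}

\begin{theorem}[Rewards can hide almost the whole mechanism; informal version of Theorem~\ref{thm:main-formal}]\label{thm:main}
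Fix $t$, $\varepsilon>0$ and $a$. For every large $m=2^{2r+1}$ there is a $t$-uniform training set with horizon $H\le m^\varepsilon$ such that:
\begin{enumerate}
\item Training rewards reveal at most $m^{2-\Omega(1)}$ of the $m^2$ table bits.
\item With unlimited rewards, test success remains at most $1/2+o(1)$ until $\Omega(m^2\log m)$ source transitions have been observed.
\item Success $1-o(1)$ is attained with $O(m^2\log m)$ source transitions and $q$ rewards.
\end{enumerate}
\end{theorem}

\paragraph{A three-step example.}
Suppose for a moment that $Z=\F_4^v$, and let $\omega$ generate $\F_4^\times$. Walk around the triangle $z_j=c_0+c_1\omega^j$, with $c_0$ and $c_1$ uniform. Any two of its vertices are independent and uniform. The step leaving $c_0+c_1\tau$ has control $c_1(1+\omega)\tau$. A bilinear function of the control and the state is therefore a combination of $\tau$ and $\tau^2$, and both sum to zero over $\F_4^\times$. So a $v^2$-dimensional space of tables cancels around every such triangle.

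\paragraph{From triangles to training prompts.}
In general we take $z_j=P(\omega^j)$ for a random low-degree curve $P$ over a larger field. The entries read by the walk lie on a second low-degree curve, $(P(\tau)+P(\omega\tau),P(\tau))$. In characteristic two, almost all monomials sum to zero along every such curve, including most monomials of high degree. This produces the large hidden space.

A closed walk is not locally uniform, because its endpoints coincide. We therefore force three steps to use controls from a set of size $\sqrt{2m}$, and delete those steps. The endpoints become independent, at a cost of only $O(m^{3/2})$ hidden dimensions.

\paragraph{Reading the theorem.}
Counting bits gives a source lower bound of order $m^2$. The extra logarithm comes from coupon collection. For a small constant $c$, about $m^{2-c}$ entries are still unread after $cm^2\ln m$ transitions. Rewards impose far fewer equations than that. A spectral estimate shows that the tables which remain possible disagree on almost every test prompt.

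\subsection{Shorter horizons}

\begin{theorem}[Source lower bounds at short horizons; informal version of Theorem~\ref{thm:short-formal}]\label{thm:short}
Fix $t$ and $c>1$. There is a $t$-uniform training set with $H=\Theta(\log^cm)$ on which success above $1/2+1/(2t+3)$ needs $m^{2-2/c-o(1)}$ source transitions, whatever the number of rewards. At $H=\Theta(\log m)$ the bound is $m^{\Omega(1/\log\log m)}$. At a sufficiently large constant horizon it exceeds any prescribed power of $\log m$.
\end{theorem}

\subsection{Limits for every training set}

\begin{theorem}[How much a given horizon can hide; informal version of Theorem~\ref{thm:limits-formal}]\label{thm:limits}
Let $T$ be $t$-uniform, with $4\le t\le H\le m^{1/4}$. Then $O(a^{-2}m^2\log H)$ source transitions and $q$ rewards suffice for success $0.99$. The hidden space has dimension at most $4m^{2-(t-2)/(4H)}$. It is locally correctable with fewer than $2H$ uniformly distributed queries.
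\end{theorem}

The polynomial horizon in Theorem~\ref{thm:main} is thus necessary for its source bound. Hiding a constant fraction of the table needs $H=\Omega(t\log m)$.

\section{Discussion}
\paragraph{Which learning route is general.}
\citet{YL26} compare a low-source route with a table-first route. The second works on every $3$-uniform training set with $H\le m$. The first cannot be extended: on our set, no learner improves on the source budget of the second by more than a constant factor.

The same barrier applies to analyses of neural training. The parity condition enters their Adam analysis through two lemmas in their Appendix~F, on the source gradient at the reference model and on the mean choice feature. Both concern sums of functions of at most four tokens, so both hold without error on a $4$-uniform set. An argument that sees the training set only through such statistics cannot yield a source budget below our bounds.

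\paragraph{Why the rewards are uninformative.}
The cause is not a shortage of prompts. Our set has at least $m^{2t-1}$ suffixes, whereas $O(m^2)$ random even prompts already determine the table up to two bits \citep[Appendix~C]{YL26}. The cause is cancellation modulo two. If entries were added as real numbers, the second moment of their sum would depend only on pairs of steps. On a $4$-uniform set, a sum that vanished in training would then vanish everywhere.

\paragraph{What remains open.}
Our training sets are sparse and algebraic, and we make no claim about natural data. The constant in the main lower bound deteriorates quickly as $t$ grows or $\varepsilon$ shrinks. Letting $\varepsilon\to0$ slowly hides a $1-o(1)$ fraction at horizon $m^{o(1)}$, while our horizon lower bound is only logarithmic. Hiding a constant fraction at polylogarithmic horizon would give constant-rate codes that are locally correctable with polylogarithmically many uniform queries.

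\section{Conclusion}
The information that only source data can supply ranges from two bits to nearly the whole mechanism. Both extremes occur with the same worlds, verifier and test prompts. At polynomial horizon, the statistics of any fixed number of tokens are essentially the same in the two cases. Such statistics therefore cannot certify that rewards will substitute for pretraining.

\clearpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Reading map and standard tools}
Appendix~\ref{app:construction} builds the training sets. Appendix~\ref{app:lower} proves the two source lower bounds. Appendix~\ref{app:limits} proves the upper bounds and is independent of the other two.

We use the following standard facts.
\begin{itemize}
\item A univariate polynomial of degree at most $|\F|-2$ sums to zero over the finite field $\F$.
\item A nonzero polynomial of total degree $D$ over $\F$ vanishes at a uniform point with probability at most $D/|\F|$ (Schwartz--Zippel).
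\item Suppose each of $n$ independent inputs can change a function by at most $H$. Then the function falls $\Delta$ below its mean with probability at most $\exp(-2\Delta^2/(nH^2))$ (McDiarmid).
\item A matrix over $\F_2$ has the same rank over every extension field $\F$. Hence $\dim\K(T)$ equals the $\F$-dimension of the space of $\F$-valued tables $g$ with $g[\z]=0$ on all training walks.
\end{itemize}

\section{Training sets from curves}\label{app:construction}

\begin{definition}[Return controls]
Let $e_1$ be the first basis vector of $\F_2^r$. For $u=(x,y,\sigma)$ put
\[
 \alpha_1(u)=(x+\sigma e_1,0,0),\qquad
 \alpha_2(u)=(0,y+\sigma e_1,0),\qquad
 \alpha_3(u)=(\sigma e_1,\sigma e_1,\sigma).
\]
These maps are linear and sum to the identity. Let $Z_0$ be the union of their images. Then $0\in Z_0$, $|Z_0|=2^{r+1}=\sqrt{2m}$, and $\ell$ vanishes on $Z_0$.
\end{definition}

\begin{definition}[Curve training set]\label{def:curve}
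Fix $t\ge1$ and put $k=2t+3$. Let $\F$ be a field of order $M=2^w>(k+1)^2$, let $\omega$ generate $\F^\times$, and set $H=M-3$. Fix $v$ and a surjective $\F_2$-linear map $\pi:\F^v\to Z$.

A \emph{curve} is a tuple of univariate polynomials over $\F$ of degree at most $k$. For a curve $P$ in $\F^v$, put $z_j=\pi(P(\omega^j))$. Since $\omega$ has order $H+2$, we have $z_{H+3}=z_1$. Call $P$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
 z_H+z_{H+1}=\alpha_1(z_1+z_H),\qquad z_{H+1}+z_{H+2}=\alpha_2(z_1+z_H).
\end{equation}
The set $T$ consists of the sequences $(z_1+z_2,\ldots,z_{H-1}+z_H)$ of admissible curves.
\end{definition}

The admissible curves form an $\F_2$-space containing the constants, and adding a constant translates the walk. The $\F_2$-linear map $P\mapsto\z=(z_1,\ldots,z_H)$ therefore sends this space onto the set of training walks. In particular, a uniform admissible curve gives a uniform training walk.

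\begin{lemma}[Walk sums are curve sums]\label{lem:cycle}
Let $g:Z\times Z\to\F$ vanish on $Z_0\times Z$, and put $\widetilde g=g\circ(\pi\times\pi)$. For an admissible curve $P$ with walk $\z$,
\begin{equation}\label{eq:cycle}
 g[\z]=\sum_{\tau\in\F}\widetilde g(\Gamma_P(\tau)),\qquad
 \Gamma_P(\tau)=\bigl(P(\tau)+P(\omega\tau),\,P(\tau)\bigr).
\end{equation}
Here $\Gamma_P$ is a curve in $\F^{2v}$. Moreover, every suffix in $T$ is even.
\end{lemma}
\begin{proof}
The term at $\tau=\omega^j$ is $g(z_j+z_{j+1},z_j)$. The terms with $1\le j\le H-1$ sum to $g[\z]$. By \eqref{eq:admissible}, the controls at $j=H,H+1,H+2$ are $\alpha_1,\alpha_2,\alpha_3$ applied to $z_1+z_H$. The control at $\tau=0$ is zero. These four terms vanish, which proves \eqref{eq:cycle}.

Now take $g(u,z)=\ell(u)$, and view $\tau$ as $w$ bits. For $i\le k$, the map $\tau\mapsto\tau^i$ is a product of at most $\log_2(k+1)$ Frobenius powers, each of which is $\F_2$-linear. Since $\pi$ is linear and $\ell$ is quadratic, $\widetilde g\circ\Gamma_P$ is a Boolean polynomial of degree at most $2\log_2(k+1)<w$. Such a polynomial sums to zero over $\F_2^w$, so the suffix is even.
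\end{proof}

\begin{lemma}[Exact local uniformity]\label{lem:uniform}
Any $2t$ vertices of a uniform training walk are independent and uniform. The set $T$ is $t$-uniform.
\end{lemma}
\begin{proof}
Fix at most $2t$ indices in $\{1,\ldots,H\}$, and adjoin $1$ and $H$ to obtain a set $I$. Then $I\cup\{H+1,H+2\}$ indexes at most $2t+4=k+1$ distinct points of $\F$. By interpolation, the corresponding $z_j$ of a uniform curve are independent and uniform. For each value of $(z_j)_{j\in I}$, condition \eqref{eq:admissible} has probability $m^{-2}$. Conditioning on it therefore leaves $(z_j)_{j\in I}$ uniform.

We next describe a record for an arbitrary suffix law. Let $z_0$ be the public coordinate of $S_0$, and put $z_j=z_{j-1}+u_j$, ignoring resets. The variables $z_0$, $z_1$ and the suffix are independent, and the first two are uniform. For our $T$, any $2t$ of $z_0,\ldots,z_H$ are thus independent and uniform. The same holds for uniform suffixes.

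Let $\mathcal R$ be the set of reset steps. Put $o_0=0$. Let $o_j=o_{j-1}$ for $j\notin\mathcal R$, and let $o_j$ be a fresh uniform element of $Z$ for $j\in\mathcal R$. The states can be generated as $S_j=(s_j,z_j+o_j)$. Given the walk, $\mathcal R$ and the offsets, the bits $s_0,\ldots,s_H$ are independent and uniform, because each step uses a fresh control bit or a fresh reset bit. For $j\in\mathcal R$, the bit $b_j$ is uniform and independent of all these variables. For $j\notin\mathcal R$,
\[
 b_j=s_{j-1}+s_j+\theta(z_{j-1}+z_j,\ z_{j-1}+o_{j-1}).
\]
Each token is therefore a function of at most two vertices and of $(\mathcal R,o,s,(b_j)_{j\in\mathcal R})$. This last tuple is independent of the walk, and its law does not depend on the suffix law. Any $t$ tokens involve at most $2t$ vertices, which proves the claim.
\end{proof}

\section{Source lower bounds with unlimited rewards}\label{app:lower}
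\subsection{Rewards can hide almost the whole mechanism}

\begin{theorem}[Rewards can hide almost the whole mechanism]\label{thm:main-formal}
Fix $t\ge3$ and $0<\varepsilon\le1/4$. There is $\gamma>0$ such that, for all sufficiently large $r$, some $t$-uniform training set $T$ with $m^{\varepsilon/4}\le H\le m^\varepsilon$ has the following properties for every $a\in(0,1]$.
\begin{enumerate}
\item For every world, at least $2^{m^2-m^{2-\gamma}}$ tables give, with the same binding, the same reward to every candidate on every training prompt.
\item If $nH\le\frac\gamma2m^2\ln m$, then $J(T,n)\le\frac12+\frac2H$.
\item If $nH\ge8a^{-2}m^2\ln H$, then $J(T,n)\ge1-\frac3H$, and $q$ reward queries suffice.
\end{enumerate}
\end{theorem}

\begin{lemma}[Rank of all training rewards]\label{lem:rank}
In Definition~\ref{def:curve}, put $h=\lceil\log_2(2vk)\rceil$. Then
\[
 m^2-\dim\K(T)\le\sqrt2\,m^{3/2}+M^{2v}\bigl(1-2^{-2vh}\bigr)^{\lfloor w/h\rfloor}.
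\]
\end{lemma}
\begin{proof}
The monomials in $2v$ variables with exponents in $\{0,\ldots,M-1\}$ form a basis of the functions $\F^{2v}\to\F$. Write each exponent with $w$ binary digits. Fix $\lfloor w/h\rfloor$ disjoint windows of $h$ consecutive digit positions. Call a monomial \emph{good} if there is a window in which all $2v$ exponents have only zeros. Exactly $M^{2v}(1-2^{-2vh})^{\lfloor w/h\rfloor}$ monomials are not good.

Let $\mu$ be good. Because $x^{2^w}=x$ on $\F$, squaring a monomial function rotates the digits of all its exponents cyclically by one place. So some power $\mu^{2^i}$ equals, as a function, a monomial $\mu'$ whose zero window occupies the top $h$ positions. Every exponent of $\mu'$ is at most $2^{w-h}-1$. For any curve $\Gamma$ in $\F^{2v}$,
\[
 \deg(\mu'\circ\Gamma)\le2vk\,(2^{w-h}-1)\le M-2^h\le M-2 .
\]
Hence $\bigl(\sum_\tau\mu(\Gamma(\tau))\bigr)^{2^i}=\sum_\tau\mu'(\Gamma(\tau))=0$, and $\mu$ sums to zero along $\Gamma$.

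Consider the tables $g:Z\times Z\to\F$ that vanish on $Z_0\times Z$ and have $\widetilde g$ in the span of the good monomials. They are cut out by $\sqrt2m^{3/2}$ linear conditions, plus one for each monomial that is not good. By Lemma~\ref{lem:cycle}, they satisfy $g[\z]=0$ on all training walks. Invariance of rank under field extension finishes the proof.
\end{proof}

\begin{lemma}[Unread hidden tables force a guess]\label{lem:guess}
Let $T$ be any training set, and let $V$ be the set of entries $(u_j,\text{public coordinate of }S_{j-1})$ occurring in the $n$ records. Put
\[
 \C_V=\{f\in\K(T):\ f(0,\cdot)=0,\ f|_V=0\}.
\]
For $\z$ uniform on $Z^H$ and independent of $V$,
\[
 J(T,n)\le\tfrac12+\Pr_{V,\z}\bigl[f[\z]=0\text{ for all }f\in\C_V\bigr].
\]
\end{lemma}
\begin{proof}
Fix $\eta=(0,0)$ and draw $\theta$ uniformly. Condition on the learner's coins and the test prompt. Condition also on the initial states, controls, reset times and reset values of all records. These variables are independent of $\theta$, and they determine $V$.

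Replacing $\theta$ by $\theta+f$ with $f\in\C_V$ changes no record. By \eqref{eq:change}, it changes no training reward. The learner's output is therefore unchanged. If $f[\z]=1$ on the test walk, the test target does change. Pairing $\theta$ with $\theta+f$ then shows that the conditional success is at most $1/2$.

Average success is thus at most $1/2$ plus half the probability that no such $f$ exists. The test walk is uniform on half of $Z^H$, so that probability is at most twice its value for a uniform walk.
\end{proof}

\begin{lemma}[A large space of tables affects almost every walk]\label{lem:anti}
Let $\C$ be a linear space of binary tables, let $0<\delta\le1/2$, and let $\ent$ denote binary entropy. For $\z$ uniform on $Z^H$,
\[
 \Pr\bigl[f[\z]=0\text{ for all }f\in\C\bigr]\le2^{\,2m+\ent(\delta)m^2-\dim\C}+e^{-\delta(H-1)/2}.
\]
\end{lemma}
\begin{proof}
Define $A_f(z,z')=m^{-1}(-1)^{f(z+z',z)}$, a matrix of Frobenius norm one. With $f$ uniform in $\C$, the probability equals
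\[
 \E_f\E_\z(-1)^{f[\z]}=\E_f\,m^{-1}\mathbf1^\top A_f^{H-1}\mathbf1\le\E_f\|A_f\|_{\rm op}^{H-1}.
\]
Tables with $\|A_f\|_{\rm op}^2\le1-\delta$ contribute at most $e^{-\delta(H-1)/2}$.

For any other table, the best rank-one approximation $\xi\zeta^\top$ of $A_f$ has squared Frobenius error below $\delta$. Round $\xi$ and $\zeta$ to sign vectors, sending zero to $+1$. An entry of $A_f$ whose sign differs from the product of the rounded signs contributes at least $m^{-2}$ to the error. So $f$ is specified by two sign vectors and a set of fewer than $\delta m^2$ entries. There are at most $2^{2m+\ent(\delta)m^2}$ such tables, and each has $\|A_f\|_{\rm op}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main-formal}]
Set
\[
 v=\lceil2/\varepsilon\rceil,\qquad w=\lceil(2r+1)/v\rceil,\qquad h=\lceil\log_2(2vk)\rceil,\qquad\gamma=\frac{2^{-2vh}}{vh}.
\]
Then $m\le M^v<2^vm$, so a surjection $\pi$ exists. For large $r$ we have $M>(k+1)^2$ and $m^{\varepsilon/4}\le H\le m^\varepsilon$. Let $T$ be given by Definition~\ref{def:curve}. It is a $t$-uniform training set by Lemmas~\ref{lem:cycle} and~\ref{lem:uniform}.

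\emph{Hidden tables.} Since $\lfloor w/h\rfloor\ge\log_2m/(vh)-1$ and $\gamma<1/v\le1/8$, Lemma~\ref{lem:rank} gives
\[
 m^2-\dim\K(T)\le\sqrt2\,m^{3/2}+e\,4^vm^{2-\gamma/\ln2}=o(m^{2-\gamma}).
\]
For any $u$, the requirement $f(u,\cdot)=0$ adds at most $m$ conditions. For large $r$, therefore,
\begin{equation}\label{eq:codim}
 \dim\{f\in\K(T):f(u,\cdot)=0\}\ge m^2-m^{2-\gamma}.
\end{equation}
Taking $u=u_\eta$ proves part~1.

\emph{Unread entries.} Assume $nH\le\frac\gamma2m^2\ln m$. The entry at each source step is uniform, and records are independent. Hence
\[
 \E[m^2-|V|]\ge m^2(1-H/m^2)^n\ge m^{2-\gamma/2-o(1)}\ge4m^{2-\gamma}.
\]
One record changes $|V|$ by at most $H$, and $nH^2\le m^{9/4}\ln m$. By McDiarmid's inequality, $m^2-|V|\ge3m^{2-\gamma}$ except with probability at most $e^{-m}$. On this event, \eqref{eq:codim} with $u=0$ gives $\dim\C_V\ge2m^{2-\gamma}$.

\emph{Test success.} Apply Lemma~\ref{lem:anti} with $\delta=2\ln H/(H-1)$. Its second term equals $1/H$. Since $H=\Theta(m^{1/v})$ and $\gamma<1/v$,
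\[
 \ent(\delta)m^2=O(m^{2-1/v}\log^2m)=o(m^{2-\gamma}).
\]
Its first term is thus at most $2^{-m}$. Lemma~\ref{lem:guess} gives $J(T,n)\le\frac12+\frac1H+2^{-m}+e^{-m}$, which proves part~2. Part~3 follows from Lemma~\ref{lem:learner}.
\end{proof}

\subsection{Source lower bounds at short horizons}

\begin{theorem}[Source lower bounds at short horizons]\label{thm:short-formal}
Let $t\ge1$, $k=2t+3$ and $(k+1)^2<M=2^w\le2^{r-1}$. Put
\[
 v_0=\Bigl\lfloor\frac{2r+1}w\Bigr\rfloor,\qquad D=\Bigl\lfloor\frac{M-2}k\Bigr\rfloor,\qquad d=\binom{2v_0+D-2}{2v_0}.
\]
There is a $t$-uniform training set with $H=M-3$ and $\dim\K(T)\ge d$. For every $a\in(0,1]$, it satisfies $J(T,n)\le\frac12+\frac1k$ whenever $nH<d$. For fixed $t$, as $m\to\infty$,
\[
 d\ge\begin{cases}
 \Omega((\log m)^{D-2})&\text{if $M$ is fixed},\\
 m^{\Omega(1/\log\log m)}&\text{if }M=\Theta(\log m),\\
 m^{2-2/c-o(1)}&\text{if }M=\Theta(\log^cm)\text{ with }c>1.
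 \end{cases}
\]
\end{theorem}
\begin{proof}
Choose $v_0\ge2$ disjoint blocks of $w$ coordinates of $Z$. Take the first among $x_2,\ldots,x_r$ and the second among $y_2,\ldots,y_r$, which is possible because $w\le r-1$. Reading each block as an element of $\F$ gives an $\F_2$-linear surjection $\lambda:Z\to\F^{v_0}$. The product $\lambda_1\lambda_2$ vanishes on $Z_0$.

Use Definition~\ref{def:curve} with $v=v_0+1$. Let $\pi$ fill the blocks from its first $v_0$ arguments and the remaining coordinates from its last argument. Then $\lambda\circ\pi$ is the projection onto the first $v_0$ arguments.

\emph{Hidden tables.} Let $\mathcal P$ be the space of polynomials over $\F$ in $X_1,\ldots,X_{2v_0}$ that have degree at most $D$ and are divisible by $X_1X_2$. Its dimension is $d$. For $F\in\mathcal P$, put $g_F(u,z)=F(\lambda(u),\lambda(z))$. The map $F\mapsto g_F$ is injective because $D<M$. Each $g_F$ vanishes on $Z_0\times Z$, and $\widetilde g_F\circ\Gamma_P$ has degree at most $kD\le M-2$. By Lemma~\ref{lem:cycle}, $g_F[\z]=0$ on every training walk. Thus $\dim\K(T)\ge d$.

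\emph{Test success.} If $nH<d$, then $|V|<d$, so some nonzero $F\in\mathcal P$ has $g_F|_V=0$. The coordinates of $g_F$ in an $\F_2$-basis of $\F$ belong to $\C_V$. The event in Lemma~\ref{lem:guess} therefore implies
\[
 \sum_{j=1}^{H-1}F(Y_j+Y_{j+1},\,Y_j)=0,\qquad Y_j=\lambda(z_j).
\]
The $Y_j$ are independent and uniform. The left side is a polynomial of degree at most $D$. It is nonzero, since substituting $Y_2=\cdots=Y_H$ leaves $F(Y_1+Y_2,Y_1)$. By Schwartz--Zippel, the event has probability at most $D/M<1/k$.

\emph{Asymptotics.} For fixed $M$, $d$ is a polynomial of degree $D-2$ in $v_0=\Theta(\log m)$. In general, $d\ge(1+(D-2)/(2v_0))^{2v_0}$. For $M=\Theta(\log^cm)$ with $c\ge1$, we have $v_0=(1+o(1))\log_2m/(c\log_2\log m)$. The base is eventually at least $2$ when $c=1$, and it equals $(\log m)^{c-1+o(1)}$ when $c>1$. This gives the last two cases.
\end{proof}

\section{Limits for every locally uniform training set}\label{app:limits}

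\begin{theorem}[How much a given horizon can hide]\label{thm:limits-formal}
Let $T$ be $t$-uniform, with $3\le t\le H\le\sqrt m/2$.
\begin{enumerate}
\item A learner with $q$ reward queries has success at least $1-3H\exp(-a^2nH/(4m^2))$ in every world.
\item $\dim\K(T)\le4m^2(H^2/m)^{(t-2)/(2H)}$.
\item If $t\ge4$, then for each entry $e$ there are random entries $e'_1,\ldots,e'_{2H-5}$, each uniform on $Z\times Z$, such that $f(e)=\sum_if(e'_i)$ always holds for all $f\in\K(T)$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Voting followed by binding search]\label{lem:learner}
Part~1 holds for every $3$-uniform training set with $H\le m$.
\end{lemma}
\begin{proof}
Fix an entry $e=(u,z)$. Say that step $j$ of a record visits $e$ if $u_j=u$ and $S_{j-1}$ has public coordinate $z$. This has probability $m^{-2}$. Two visits at steps $i<j$ fix the public coordinates of $S_{i-1}$, $U_i$ and $U_j$. By $3$-uniformity, they have probability at most $m^{-3}$. A record thus visits $e$ with probability
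\[
 \nu\ge\frac H{m^2}-\binom H2m^{-3}\ge\frac H{2m^2}.
\]
At its first visit, the record votes $s_{j-1}+s_j+b_j$. The reset at step $j$ is independent of the controls and earlier states, so the vote equals $\theta(e)$ with probability $(1+a)/2$. Let $\widehat\theta(e)$ be the majority vote. Counting ties as errors, the Chernoff bound gives
\[
 \Pr[\widehat\theta(e)\ne\theta(e)]\le\bigl(1-\nu+\nu\sqrt{1-a^2}\bigr)^n\le\exp\bigl(-a^2nH/(4m^2)\bigr).
\]

For each of the $q$ possible bindings, draw a fresh training prompt and submit the execution computed with $\widehat\theta$. Use an accepted binding on the test prompt. A binding with the wrong public coordinate is always rejected. The two remaining trials and the true test execution read at most $3H$ entries, chosen independently of the records. If $\widehat\theta$ is correct on these entries, exactly $\eta$ is accepted and the test output is correct. A union bound finishes the proof.
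\end{proof}

Taking $a=1$ in the definition of $t$-uniformity shows that any $t$ vertices of a uniform training walk are independent and uniform. For an entry $e=(u,z)$, a \emph{walk from $e$} is a uniform training walk conditioned on $(z_1,z_2)=(z,z+u)$. Any $t-2$ of its vertices $z_3,\ldots,z_H$ are independent and uniform. Every $f\in\K(T)$ satisfies
\begin{equation}\label{eq:repair}
 f(e)=\sum_{j=2}^{H-1}f(z_j+z_{j+1},z_j).
\end{equation}

\begin{lemma}[A sparse random sample determines a hidden table]\label{lem:dimension}
Under the hypotheses of Theorem~\ref{thm:limits-formal}, put $\beta=H^2/m$ and $\rho=\beta^{(t-2)/(2H)}$. Then $\dim\K(T)\le4\rho m^2$.
\end{lemma}
\begin{proof}
The hypotheses give $\sqrt\beta\le1/2$ and $\rho\ge\sqrt\beta$. Fix $e$. Let $E$ and $E'$ be the sets of entries on the right of \eqref{eq:repair} for two independent walks from $e$. If $|E\cap E'|\ge i$, then at least $i$ of the vertices $z_3,\ldots,z_H$ of the first walk, counted by index, lie on the second walk. For $1\le i\le t-2$ this gives
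\[
 \Pr[|E\cap E'|\ge i]\le\binom Hi(H/m)^i\le\beta^i.
\]

Let $B$ contain each entry independently with probability $\rho$, and put $Y_e=\E_E[\rho^{-|E|}\mathbf1\{E\subseteq B\}]$. Then $\E Y_e=1$ and
\[
 \E Y_e^2=\E\rho^{-|E\cap E'|}\le1+\sum_{i=1}^{t-3}(\beta/\rho)^i+\beta^{t-2}\rho^{-H}\le1+3\sqrt\beta .
\]
Chebyshev's inequality gives $\Pr[Y_e=0]\le3\sqrt\beta\le3\rho$. For some choice of $B$, the set $B\cup\{e:Y_e=0\}$ therefore has at most $4\rho m^2$ entries. If $Y_e>0$, then \eqref{eq:repair} expresses $f(e)$ through entries of $B$. Restriction to this set is thus injective on $\K(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits-formal}]
Parts~1 and~2 are Lemmas~\ref{lem:learner} and~\ref{lem:dimension}. For part~3, apply \eqref{eq:repair} to a walk from $e$. The $H-3$ entries with $j\ge3$ are uniform because $t\ge4$. Expand the remaining entry $(z_2+z_3,z_2)$ by \eqref{eq:repair}, using a fresh walk from that entry. The second vertex of the fresh walk is $z_3$, which is uniform. All $H-2$ entries of this expansion are therefore uniform as well. The total is $2H-5$ entries.
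\end{proof}

\end{document}
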